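\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\rep}{\mathfrak{r}}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\bounds}{bounds}
\DeclareMathOperator{\wid}{width}
\DeclareMathOperator{\midp}{mid}
\DeclareMathOperator{\simp}{simp}
\DeclareMathOperator{\MQ}{MQ}
\DeclareMathOperator{\EQ}{EQ}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Active Learning Over Rational Numbers by Cutting Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To learn a symbolic automaton over the rational numbers, one must locate the
thresholds of its predicates exactly. Hagedorn, Mu\~noz, Riveros, and Toro
Icarte proved that a piecewise constant function on $\bbQ$ can be learned with
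a number of membership and equivalence queries linear in its size, however the
counterexamples are chosen. Their proof is a detailed analysis of the
Stern--Brocot tree. We give a short proof, based on a learner with a single
rule: cut the interval containing the counterexample at its midpoint and at its
simplest fraction. The only arithmetic needed for the query bound is that
distinct fractions with denominators $b$ and $d$ are at least $1/(bd)$ apart.
The learner runs in polynomial time. The same rule also learns deterministic
symbolic automata with a linear, rather than cubic, number of equivalence
queries.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Active automata learning builds a model of a system by asking questions about
its behavior. Its basic result is Angluin's $L^*$
algorithm~\cite{angluin87}, which identifies a deterministic finite automaton
in polynomial time from a \emph{minimally adequate teacher} (MAT). Such a
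teacher classifies inputs on request, and answers each wrong hypothesis with a
counterexample.

When the inputs are numbers, the natural model is a \emph{symbolic automaton},
whose transitions carry predicates. Mens and Maler~\cite{mens15} and Drews and
D'Antoni~\cite{drews17} adapted $L^*$ to this model, and Argyros and
D'Antoni~\cite{argyros18} reduced learning the automaton to learning its
predicates. Over $\bbQ$ the predicates are the obstacle, because
counterexamples can approach a threshold forever without reaching it.

Hagedorn, Mu\~noz, Riveros, and Toro Icarte~\cite{hmrt25} overcame this
obstacle. Their main theorem says that \emph{finite piecewise functions} on
$\bbQ$ are learnable with linearly many queries. The proof singles out certain
edges of the Stern--Brocot tree, called break links, and relates them to the
convergents of the thresholds. It then shows how to recover the function from
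these edges, how to find a missing edge by exponential and binary search, and
how to bound the total cost through continued fractions.

In this paper, we prove the same theorem without any of these steps. Our
learner keeps a partition of $\bbQ$ and labels each part by one sample. A
counterexample shows that its part contains a threshold, and the learner cuts
that part at its midpoint and at its simplest fraction. Midpoints make the
part around a threshold shrink geometrically. Once the part is small, the
threshold is its simplest fraction, and the next cut finds it. The full proof
of the query bound consists of Proposition~\ref{prop:cuts} and a count in
Section~\ref{sec:algorithm}, and it invokes no outside result.

The ingredients are classical. Recovering one rational by bisection and the
separation of fractions goes back to Papadimitriou~\cite{papadimitriou79} and
Reiss~\cite{reiss79}. Closest to our rule is the search of Kwek and
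Mehlhorn~\cite{kwek03}, who bisect down to a known precision and then take the
fraction of least denominator. Weyers and Vinodchandran~\cite{weyers26} handle
an unknown precision using the Stern--Brocot tree. These works seek a single
number with comparison queries. Refining a partition in response to
counterexamples is a known way to learn geometric concepts on finite
grids~\cite{bshouty98}. What we add is to perform both Kwek--Mehlhorn steps at
every refinement, so that neither the precision nor the number of thresholds
has to be known. For a fixed label set, one could also obtain a linear query
bound from the halving algorithm~\cite{angluin88,littlestone88} by doubling a
guess for the size. That learner votes over exponentially many concepts,
whereas ours takes polynomial time and its bounds do not involve the number of
labels.

\section{Preliminaries}\label{sec:preliminaries}

We work in the model of~\cite{angluin87}, with the terminology
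of~\cite{hmrt25}.

\paragraph{Concepts and representations.}
A \emph{concept} is a function $\gamma$ from a domain to a finite set $\Sigma$
of labels. A \emph{representation} $\rep$ is a finite description of such a
function, and $\rep=\gamma$ means that the two agree everywhere. The domain is
$\bbQ$ in Section~\ref{sec:functions} and $\bbQ^*$ in
Section~\ref{sec:automata}.

\paragraph{Learning with a MAT.}
The learner accesses $\gamma$ through two oracles. A \emph{membership query}
$\MQ(d)$ returns $\gamma(d)$. An \emph{equivalence query} $\EQ(\rep)$ either
confirms that $\rep=\gamma$ or returns an arbitrary \emph{counterexample}
$d^*$, that is, a point with $\rep(d^*)\neq\gamma(d^*)$. In time bounds, an
oracle answers in one step and labels are handled at unit cost. Logarithms are
in base~$2$.

\section{Learning finite piecewise functions}\label{sec:functions}

This section fixes the concept class and its size measure, and then states the
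main theorem.

\paragraph{Rationals and intervals.}
Rationals are written in lowest terms as $q=a/b$ with $b\geq1$. As
in~\cite{hmrt25}, $\size(q)=\log|a|+\log b$ for $a\neq0$, and $\size(0)=1$. We
put $\size(\pm\infty)=0$; a larger value would only weaken the theorem. An
\emph{interval} is a non-empty interval of $\bbQ$ with endpoints in
$\bbQ\cup\{\pm\infty\}$. Each finite end may be open or closed, and single
points are allowed. The size of an interval is the sum of the sizes of its two
endpoints.

\paragraph{Finite piecewise functions.}
A function $\gamma:\bbQ\to\Sigma$ is a \emph{finite piecewise function} if it
has a representation
\[
  \rep=(I_1,A_1)\,(I_2,A_2)\,\ldots\,(I_k,A_k),
\]
where the intervals $I_1,\ldots,I_k$ partition $\bbQ$ from left to right and
$\gamma$ equals $A_j$ on $I_j$. Merging neighbors with equal labels gives the
unique \emph{canonical representation}. The total size of its intervals is
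$\size(\gamma)$, and the set of their finite endpoints is $\bounds(\gamma)$.

An interval on which $\gamma$ is not constant meets two canonical intervals,
so it contains a bound. Also, every bound ends one canonical interval and
starts the next, so
\begin{equation}\label{eq:size}
  \sum_{q\in\bounds(\gamma)}\size(q)\ \leq\ \tfrac12\size(\gamma).
\end{equation}

\paragraph{Main result.}
The following is Theorem~1 of~\cite{hmrt25}, with explicit constants and a
time bound.

\begin{theorem}\label{theo:functions}
There is a deterministic algorithm that learns every finite piecewise function
$\gamma$ using a MAT with at most $10n+7$ membership queries and
$\frac52n+1$ equivalence queries, where $n=\size(\gamma)$. It outputs the
canonical representation of $\gamma$, in time polynomial in $n$ and in the
largest bit length of a counterexample.
\end{theorem}

The algorithm is not told $n$, and the query bounds depend neither on $\Sigma$
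nor on the counterexamples. We prove the theorem in Sections~\ref{sec:cuts}
and~\ref{sec:algorithm}, after describing the application that motivates it.

\section{Learning symbolic automata}\label{sec:automata}

In a deterministic symbolic automaton over $\bbQ$, the successor of a state is
a finite piecewise function of the letter read. Our method therefore applies
state by state.

\paragraph{Inequality formulas.}
An \emph{inequality formula} $\varphi$ is built with $\wedge$ and $\vee$ from
atoms $x<q$, $x\leq q$, $x>q$, and $x\geq q$, where $x$ is a fixed variable.
The rationals $q$ are its \emph{coefficients}, and $\size(\varphi)$ is the
total size of its coefficients and symbols. Every interval can be defined by
such a formula.

\paragraph{Symbolic automata.}
A \emph{deterministic symbolic finite automaton} (SFA) $\cA=(S,\Delta,s_0,F)$
has a finite state set $S$, an initial state $s_0$, final states
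$F\subseteq S$, and a finite set $\Delta$ of transitions $(s,\varphi,s')$. The
formulas of distinct transitions leaving one state have no common solution. A
word $q_1\ldots q_\ell\in\bbQ^*$ is accepted if there is a path of $\ell$
transitions from $s_0$ to $F$ whose $i$-th formula holds at $q_i$ for all $i$.
We set
$\size(\cA)=|S|+|\Delta|+\sum_{(s,\varphi,s')\in\Delta}\size(\varphi)$.

\paragraph{Learning SFAs.}
Hagedorn et al.\ combine their theorem with the reduction
of~\cite{argyros18}. For an SFA of size $n$ and counterexamples of at most $m$
letters, they state bounds of $O(n^3\log m)$ membership queries and $O(n^3)$
equivalence queries~\cite[Corollary~1]{hmrt25}. Using our rule directly inside
$L^*$ avoids the reduction and improves both bounds.

\begin{theorem}\label{theo:automata}
The language of an SFA of size $n$ with state set $S$ can be learned using a
MAT with $O(n|S|+n\log m)$ membership queries and at most $5n+1$ equivalence
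queries, where $m\geq1$ bounds the number of letters in a counterexample. The
time is polynomial in $n$ and in the largest bit length of a counterexample.
\end{theorem}

The proof is in Appendix~\ref{app:automata}, and
Theorem~\ref{theo:functions} does not depend on it. It uses the counterexample
analysis of Rivest and Schapire~\cite{rivest93}. It also uses the idea, due to
Howar, Steffen, and Merten~\cite{howar11} and to Isberner, Howar, and
Steffen~\cite{isberner13}, that a counterexample either reveals a state or
refines a partition of the alphabet. Our contribution is the refinement rule
and the bound on how often it is applied.

\section{Gaps and cuts}\label{sec:cuts}

We now define the one operation that the learner performs, and show that it
reaches every rational quickly. This section involves no oracle and no target
function.

\paragraph{Heights and widths.}
The \emph{height} of $q=a/b$ is $h(q)=|a|+b$. To treat bounded and unbounded
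intervals alike, we measure lengths after applying the map
\[
  \sigma(q)=\frac{q}{1+|q|}=\frac{a}{h(q)},\qquad \sigma(\pm\infty)=\pm1 .
\]
It is an increasing bijection from $\bbQ$ onto $\bbQ\cap(-1,1)$, with inverse
$y\mapsto y/(1-|y|)$. For rationals $p\neq q$, the difference
$\sigma(p)-\sigma(q)$ is a non-zero integer divided by $h(p)h(q)$. Hence
\begin{equation}\label{eq:separation}
  |\sigma(p)-\sigma(q)|\ \geq\ \frac{1}{h(p)\,h(q)} .
\end{equation}
For an open interval $G=(x,y)$, let $\wid(G)=\sigma(y)-\sigma(x)$. We use two
rational points of $G$:
\begin{itemize}
\item its \emph{midpoint}
  $\midp(G)=\sigma^{-1}\big(\tfrac12(\sigma(x)+\sigma(y))\big)$;
\item its \emph{simplest fraction} $\simp(G)$, the element of least height
  (the leftmost one in case of a tie).
\end{itemize}

\paragraph{Cuts.}
A finite set $D\subseteq\bbQ$ divides $\bbQ$ into \emph{cells}. These are the
singletons $\{q\}$ with $q\in D$, and the maximal open intervals that avoid
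$D$, which we call \emph{gaps}. For a singleton we put $\midp(\{q\})=q$. To
\emph{cut} a gap $G$ is to add $\midp(G)$ and $\simp(G)$ to $D$. We always
start from
\[
  D_0=\{-1,0,1\},
\]
which has seven cells: three points and four gaps of width $\frac12$.

For example, cutting $(0,1)$ adds the midpoint $\frac13$ and the simplest
fraction $\frac12$. Cutting the new gap $(\frac12,1)$ then adds $\frac57$ and
$\frac23$. Both kinds of points are needed. Midpoints alone would never reach
$\frac12$, since $\sigma(\frac12)=\frac13$ is not dyadic. Simplest fractions
alone would reach an integer $N$ only after $2,3,\ldots,N-1$.

\begin{proposition}\label{prop:cuts}
In any sequence of cuts starting from $D_0$, each rational $q$ lies in at most
$5\size(q)$ of the gaps that are cut.
\end{proposition}

\begin{proof}
Suppose that $q=a/b$ lies in gaps $G_1,\ldots,G_t$ that are cut in this order,
with $t\geq1$. Then $q\notin D_0$, so $\size(q)\geq1$ and
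$h(q)\leq2|a|b=2^{\size(q)+1}$. In particular, we may assume $t\geq2$.

Each $G_{i+1}$ lies inside $G_i$, on one side of its midpoint, so
$\wid(G_i)\leq2^{-i}$. Let $p=\simp(G_{t-1})$. We have $h(p)\leq h(q)$ because
$q\in G_{t-1}$. We have $p\neq q$ because $q$ still lies in a gap after $p$ is
added to $D$. By~\eqref{eq:separation},
\[
  2^{-(t-1)}\ \geq\ \wid(G_{t-1})\ \geq\ |\sigma(p)-\sigma(q)|
  \ \geq\ h(q)^{-2}\ \geq\ 2^{-2\size(q)-2}.
\]
Therefore $t\leq2\size(q)+3\leq5\size(q)$.
\end{proof}

The next statement is needed only for running times. It follows from Euclid's
algorithm, as shown in Appendix~\ref{app:cuts}.

\begin{proposition}\label{prop:time}
Consider $R$ cuts starting from $D_0$, each applied to a gap that contains a
rational of size at most $n$. The points added, and the midpoints of all cells
that arise, can be computed in time polynomial in $R$ and $n$.
\end{proposition}

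\section{The learning algorithm}\label{sec:algorithm}

Algorithm~\ref{alg:learner} is the whole learner. It stores the answers to its
membership queries and never repeats one.

\begin{algorithm}[ht]
\caption{Learning a finite piecewise function}\label{alg:learner}
\begin{algorithmic}[1]
\REQUIRE Oracles $\MQ$ and $\EQ$ for a finite piecewise function $\gamma$.
\ENSURE The canonical representation of $\gamma$.
\STATE $D\gets\{-1,0,1\}$
\LOOP
  \STATE $\rep\gets$ the list of cells $C$ of $D$, each labeled by
         $\MQ(\midp(C))$
  \IF{$\EQ(\rep)$ returns a counterexample $q^*$}
    \STATE cut the cell that contains $q^*$ \label{line:cut}
  \ELSE
    \STATE \textbf{return} $\rep$, with equally labeled neighbors merged
  \ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{theo:functions}]
Let $q^*$ be a counterexample and let $C$ be its cell. Then
\[
  \gamma(q^*)\ \neq\ \rep(q^*)\ =\ \gamma(\midp(C)),
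\]
so $\gamma$ is not constant on $C$. Thus $C$ is a gap, which makes
line~\ref{line:cut} well defined, and $C$ contains a bound of $\gamma$. Since
every gap that is cut contains a bound, Proposition~\ref{prop:cuts}
and~\eqref{eq:size} show that the number of cuts is at most
\[
  \sum_{q\in\bounds(\gamma)}5\size(q)\ \leq\ \tfrac52n .
\]
Each counterexample causes a cut, so the teacher accepts after at most
$\frac52n+1$ equivalence queries. At that point $\rep=\gamma$, and merging
makes the output canonical.

The initial cells cost seven membership queries. Cutting a gap $G$ creates at
most five cells, and the label of one of them, $\{\midp(G)\}$, is already
known. This gives at most $7+4\cdot\frac52n=10n+7$ membership queries.

Finally, each bound has size at most $n$, so Proposition~\ref{prop:time}
applies with $R\leq\frac52n$. The only other work is to write the hypotheses
and to compare each counterexample with the points of $D$. The time bound
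follows.
\end{proof}

\section{Conclusions and future work}\label{sec:conclusions}

Linear-query learning over $\bbQ$ follows from two facts: a gap that receives
a counterexample contains a bound, and a bound $q$ survives only
$O(\size(q))$ cuts of its gap. The second fact holds for cuts made in any
order, which is why it also applies inside an automata learner.

The algorithm of~\cite{hmrt25} has the same worst-case guarantee, but it can
use fewer equivalence queries on particular targets, such as a single large
integer threshold. It would be interesting to determine the exact trade-off
between the two kinds of queries. Another direction is the problem over
$\bbQ^k$ raised in~\cite{hmrt25}, where one could try to combine cuts in each
coordinate with the grid methods of~\cite{bshouty98}.

\appendix

\section{Proofs of Section~\ref{sec:automata}}\label{app:automata}

\subsection{Proof of Theorem~\ref{theo:automata}}

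Let $\gamma:\bbQ^*\to\{0,1\}$ be the indicator function of the language of
$\cA$. Regard every missing transition as leading to a rejecting sink, which
is never left and carries no formulas. Each word $u$ then reaches a state
$s_u$, and there are at most $|S|+1$ states.

\paragraph{The data.}
The learner keeps two finite sets of words $U$ and $V$, both initially
$\{\varepsilon\}$. For each $u\in U$ it keeps a set $D_u\subseteq\bbQ$, which
starts as $D_0$. Write $w\equiv w'$ if $\gamma(wv)=\gamma(w'v)$ for all
$v\in V$. We maintain that the words of $U$ are pairwise inequivalent, a
property that enlarging $V$ preserves. These words therefore reach distinct
states, and $|U|\leq|S|+1$.

\paragraph{The hypothesis.}
While there are $u\in U$ and a cell $C$ of $D_u$ such that the word
$u\cdot\midp(C)$ is equivalent to no word of $U$, add it to $U$. When this
stops, submit the following SFA. Its states are the words of $U$, its initial
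state is $\varepsilon$, and $u$ is final if $\gamma(u)=1$. For each cell $C$
of $D_u$, a transition whose formula defines $C$ leads from $u$ to the unique
word of $U$ equivalent to $u\cdot\midp(C)$. If the teacher accepts, we are
done.

\paragraph{Processing a counterexample.}
Let $q_1\ldots q_\ell$ be a counterexample, and let
$\varepsilon=u_0,u_1,\ldots,u_\ell$ be its run in the hypothesis. Put
\[
  \alpha_i=\gamma(u_i\,q_{i+1}\ldots q_\ell)\qquad(0\leq i\leq\ell).
\]
Here $\alpha_0$ is the true label and $\alpha_\ell$ is the label given by the
hypothesis, so they differ. Binary search finds an $i$ with
$\alpha_{i-1}\neq\alpha_i$ using $O(1+\log m)$ membership queries. Let
$u=u_{i-1}$, let $v=q_{i+1}\ldots q_\ell$, and let $C$ be the cell of $D_u$
containing $q_i$. Query $\beta=\gamma(u\cdot\midp(C)\cdot v)$.

\begin{enumerate}
\item If $\beta\neq\alpha_{i-1}=\gamma(u\,q_i\,v)$, then the letters
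$\midp(C)$ and $q_i$ lead from $s_u$ to different states. So $C$ is a gap. It
contains a coefficient of a formula leaving $s_u$, since otherwise every atom
of these formulas would be constant on $C$. The learner cuts $C$ in $D_u$.

\item Otherwise $\beta\neq\alpha_i=\gamma(u_i\,v)$, and the learner adds $v$
to $V$. The word $u\cdot\midp(C)$ was equivalent to $u_i$ and to no other word
of $U$, and now $v$ separates it from $u_i$. So $U$ grows when the next
hypothesis is built.
\end{enumerate}

\paragraph{Counting queries.}
The second case occurs at most $|S|$ times, and so $|V|\leq|S|+1$. For the
first case, apply Proposition~\ref{prop:cuts} to each $D_u$. The number of
cuts in $D_u$ is at most five times the total size of the coefficients of the
formulas leaving $s_u$. The states $s_u$ are distinct, so there are at most
$5(n-|S|)$ cuts in all. Thus there are at most $5n$ counterexamples and $5n+1$
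equivalence queries.

Processing the counterexamples costs $O(n+n\log m)$ membership queries. At
most $7(|S|+1)+25n=O(n)$ pairs $(u,C)$ ever arise. Building the hypotheses
requires only the values $\gamma(uv)$ and $\gamma(u\cdot\midp(C)\cdot v)$ for
$v\in V$. Since answers are stored, this costs $O(n|S|)$ further membership
queries.

Every gap that is cut contains a coefficient, which has size at most $n$, so
Proposition~\ref{prop:time} applies to each $D_u$. Each word of $U$ consists
of at most $|S|$ midpoints, and each non-empty word of $V$ is a suffix of a
counterexample. Hence all queries have polynomial bit length and all steps
take polynomial time. \qed

\section{Proofs of Section~\ref{sec:cuts}}\label{app:cuts}

\subsection{Proof of Proposition~\ref{prop:time}}

\paragraph{Bit lengths.}
Let $M$ be a common denominator of the numbers in $\sigma(D)$; initially
$M=2$. After a gap $G$ is cut, $2M\cdot h(\simp(G))$ is a common denominator.
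The gap contains a non-zero rational of size at most $n$, so
$h(\simp(G))\leq2^{n+1}$. Hence we can keep $M\leq2^{1+R(n+2)}$ throughout.
For every $q=a/b$, the fraction $\sigma(q)=a/h(q)$ is in lowest terms. It
follows that all points of $D$ and all midpoints of cells have height at most
$2M$. So they have polynomially many bits, and midpoints can be computed from
their definition.

\paragraph{Simplest fractions.}
We use the standard continued-fraction procedure, as in~\cite{kwek03}. No gap
contains $0$, so by symmetry let $G=(x,y)$ with $0\leq x<y\leq\infty$. We
compute an element of $G$ that minimizes the numerator and the denominator
simultaneously; such an element is $\simp(G)$. Let $c=\lfloor x\rfloor$.

If $c+1<y$, return $c+1$. This number lies in $G$, and every $a/b\in G$ has
$b\geq1$ and $a>cb\geq c$.

Otherwise $G\subseteq(c,c+1)$, and $z\mapsto1/(z-c)$ maps $G$ bijectively onto
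\[
  G'=\Big(\frac1{y-c},\ \frac1{x-c}\Big),\qquad\text{where }\tfrac10=\infty .
\]
The inverse map sends $a/b$ to $(ca+b)/a$. This fraction is in lowest terms,
and its numerator and denominator are non-decreasing in both $a$ and $b$. So
we may solve the problem for $G'$ recursively and map the answer back.

To bound the depth, follow the point $z=\midp(G)$ through the recursion. A
recursive call happens only when $z$ is not an integer, and it replaces $z$ by
$1/(z-\lfloor z\rfloor)$. This is one step of Euclid's algorithm, so there are
$O(\log M)$ calls. The heights of the finite endpoints do not increase on the
way down, and no intermediate answer has greater height than the final one.
The procedure therefore takes polynomial time. \qed

\end{document}
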